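# Adaptive Mean-Variance Investment: a Direct Proof of the Robo-Advisor's Equilibrium Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

Capponi, Ólafsson and Zariphopoulou derived the equilibrium portfolio of a robo-advisor whose mean-variance trade-off follows the risk aversion reported by its client. In their model, risk aversion takes finitely many values and is independent of the asset returns, which are i.i.d. with finite, positive variance. Their proof rests on an extended Hamilton–Jacobi–Bellman system. We replace it by one backward induction, whose step is to compute the variance of a product of two independent random variables and maximize a quadratic. The same step gives existence, the explicit formula, and uniqueness among all history-dependent strategies. The criterion is undefined at zero wealth, and uniqueness is understood under the convention, built into the original formula, that no risky position is held there.

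## 1 Introduction

A robo-advisor trades more often than it hears from its client. It must therefore choose today's portfolio knowing that the client may later report a different attitude to risk, and that its own later trades will respond to that report.

Capponi et al. [2019] model this situation as a finite-horizon mean-variance problem with a random trade-off coefficient. The client's reports take finitely many values and are independent of the i.i.d. returns of a single risky asset. The problem is time-inconsistent, so optimality means subgame perfect equilibrium among the decision makers at successive dates. The main result of that paper, its Proposition 4.1, identifies the optimal strategy. Although strategies may use the whole history, the optimal one invests a fraction of wealth that depends only on the date, the last report, and the time of that report. An explicit backward recursion gives the fraction.

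The original proof has three stages. Assuming that an equilibrium exists, it first derives an extended Hamilton–Jacobi–Bellman (HJB) system, which couples the value function to two families of auxiliary functions. It then postulates a proportional feedback strategy and computes the moments of terminal wealth in a separate induction. Finally, it substitutes these moments into the system and solves for the allocation.

We prove the proposition directly from the definition of equilibrium. Suppose that all later decisions are known to be proportional to wealth. If the fraction $v$ is invested today, then

$$
\frac{X_T}{X_n}=(R+vZ_{n+1})\,G_{n+1}.
$$

Here $R$ is the gross risk-free return, $Z_{n+1}$ is the next excess return, and $G_{n+1}$ is the growth of one dollar from tomorrow to the horizon. Every future report of the client is contained in $G_{n+1}$, which does not involve $v$ and is independent of $Z_{n+1}$. Today's objective is thus a strictly concave quadratic in $v$, and its coefficients do not involve present or past wealth. Today's decision is therefore proportional as well, and the induction continues.

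The argument needs no HJB system, no recursion for the value function, no trial solution, and no verification step. Since each maximizer is unique, it also proves that there is no other equilibrium, provided that no risky position is held at zero wealth. We show that this convention is not needed for existence, that it does not affect decisions at nonzero wealth when returns have no atoms, and that it cannot be dropped in general.

Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 states the results, and Section 5 concludes. Appendix A checks the Markov property of the model. Appendix B contains the proofs.

## 2 Literature Review

The allocation formula proved here is due to Capponi et al. [2019]. The revised version of their paper, Capponi et al. [2022], treats a richer model with economic regimes and return-dependent risk aversion. Its proof again combines a moment lemma with an extended HJB system (Lemma B.1 and Proposition B.2 of the arXiv text). These are the only earlier proofs of the formula that we know of. The product representation of terminal wealth appears in Capponi et al. [2019], in the proof of their (B.8)–(B.9), where it supplies inputs to the HJB system. We apply it to the objective itself, which makes the system unnecessary.

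The equilibrium approach to time inconsistency goes back to Strotz [1955]. Basak and Chabakauri [2010] apply it to mean-variance investment, and Björk and Murgoci [2014] develop the extended HJB method in discrete time. Wealth-dependent risk aversion, which leads to strategies proportional to wealth, is studied there, by Björk et al. [2014] in continuous time, and by Wu [2013] in discrete time. Cui et al. [2014] obtain piecewise linear equilibria by backward induction, for a trade-off that is a deterministic function of time and wealth. Wu and Chen [2015] consider a regime-switching market.

The closest precedents in method are two short arguments for constant risk aversion and a criterion on terminal wealth. Czichowsky [2013, Lemma 3.2] characterizes the time-consistent strategy through one-period perturbations, without a Markov assumption. Bayraktar and Han [2023, Proposition 4.1] show by backward induction that each player's objective is quadratic, and remark that existence under state-dependent risk aversion can be proved similarly. Neither result covers a random trade-off coefficient. Our proof follows the same elementary principle, with a multiplicative continuation term in place of an additive one.

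We claim no novelty for the individual tools. Factoring out wealth is classical in multi-period portfolio choice (Mossin [1968], Samuelson [1969]), as is the formula for the variance of a product (Goodman [1960]). The contribution is to show that they suffice for the whole proposition, including its assertion about history-dependent strategies. None of the cited results is used in the proofs.

## 3 Model

We restate the model of Capponi et al. [2019, Section 3]. It consists of the client's reports, the market, and the criterion. Throughout, $T\ge1$ is a fixed integer horizon.

### 3.1 The Client's Reports

Let $\Gamma\subset(0,\infty)$ be a finite set of risk aversion levels, with a volatility $\sigma_\gamma>0$ for each $\gamma\in\Gamma$. Let $\Psi:\mathbb R\to\Gamma$ round to the nearest level, with a fixed rule for ties. An updating rule $\phi:\Gamma\to\{1,2,\dots\}\cup\{\infty\}$ gives the waiting time after each report.

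The client's state at time $n$ is $Y_n=(\gamma_n,\tau_n)$, the last reported level and the time of that report. It lies in the finite set $\mathcal Y_n:=\Gamma\times\{0,\dots,n\}$, and $Y_0=(\gamma_0,0)$ is given. Let $(\bar Z_k)_{k\ge1}$ be i.i.d. standard normal variables. When $Y_n=(\gamma,\tau)$,

$$
Y_{n+1}=
\begin{cases}
(\gamma,\tau), & n+1<\tau+\phi(\gamma),\\[2pt]
\big(\Psi(\gamma+\sigma_\gamma(\bar Z_{\tau+1}+\dots+\bar Z_{n+1})),\ n+1\big), & \text{otherwise.}
\end{cases}
\tag{3.1}
$$

For $y=(\gamma,\tau)\in\mathcal Y_n$, let $P_n(y,\cdot)$ denote the law of the right-hand side.

### 3.2 Market and Wealth

The gross risk-free return is $R=1+r$, with $r\ge0$. The excess returns $(Z_k)_{k\ge1}$ are i.i.d. with mean $\bar\mu>0$ and variance $\sigma^2\in(0,\infty)$, and are independent of $(\bar Z_k)_{k\ge1}$. Initial wealth is deterministic. If the amount $\pi_n$ is held in the risky asset at time $n$, then

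$$
X_{n+1}=RX_n+Z_{n+1}\pi_n. \tag{3.2}
$$

A *history* at time $n$ is a list $h=(x_0,y_0,\dots,x_n,y_n)$ of wealth levels and client states. The information at time $n$ is $\mathcal F_n:=\sigma(X_0,Y_0,\dots,X_n,Y_n)$.

Under $\mathbb P_{n,y}$, let $(Y_k)_{k\ge n}$ be the Markov chain with transitions $P_k$ started from $Y_n=y$, and let $(Z_k)_{k>n}$ be i.i.d. excess returns independent of the chain. This is the conditional law of these variables after a history ending in state $y$ (Lemma A.1).

### 3.3 Criterion and Equilibrium

Fix $\theta\ge0$. The trade-off coefficient in state $y=(\gamma,\tau)$ is

$$
\Delta_n(y):=\gamma+\theta\,\delta_n(\gamma,\tau)>0,
$$

where $\delta_n(\gamma,\tau)$ is the standard deviation of $\Psi(\gamma+\sigma_\gamma(\bar Z_{\tau+1}+\dots+\bar Z_n))$.

A *control law* $\pi=(\pi_n)_{0\le n<T}$ is a sequence of real-valued Borel functions of the history. After a history $h$ with $x_n\ne0$, it is evaluated by

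$$
J_n(h;\pi):=\mathbb E_{n,y_n}\Big[\frac{X_T}{x_n}-1\Big]-\frac{\Delta_n(y_n)}2\operatorname{Var}_{n,y_n}\Big[\frac{X_T}{x_n}\Big], \tag{3.3}
$$

where wealth is continued from $h$ by (3.2). We set $J_n=-\infty$ if $X_T$ is not square integrable. Wealth may be negative.

At zero wealth the return is undefined, so (3.3) cannot select an allocation. In agreement with formula (4.1) of Capponi et al. [2019], we require of every control law that

$$
\pi_n(h)=0\quad\text{if }x_n=0. \tag{3.4}
$$

Optimality has the meaning given to it in Section 4 of that paper.

**Definition 3.1.** A control law $\pi$ satisfies the *equilibrium condition at time $n$* if, for every history $h$ with $x_n\neq0$, the amount $\pi_n(h)$ maximizes $J_n(h;\cdot)$ over all real amounts, with $\pi_{n+1},\dots,\pi_{T-1}$ held fixed. It is an *equilibrium* if this holds for all $0\le n<T$.

## 4 Equilibrium Portfolio Allocation

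The following is Proposition 4.1 of Capponi et al. [2019], with existence and uniqueness stated explicitly. We write $u_n$ for the fraction of wealth, to distinguish it from the amount invested.

**Proposition 4.1.** *In the model of Section 3, for every updating rule $\phi$ and every $\theta\ge0$, there is exactly one equilibrium among the control laws satisfying (3.4). It is*

$$
\pi_n^*(h)=u_n(y_n)\,x_n,\qquad 0\le n<T, \tag{4.1}
$$

*where the functions $u_n,a_n,b_n$ on $\mathcal Y_n$ are determined backward from $a_T=b_T=1$ by*

$$
\mu_n^a(y)=\mathbb E_{n,y}[a_{n+1}(Y_{n+1})],\qquad
\mu_n^b(y)=\mathbb E_{n,y}[b_{n+1}(Y_{n+1})], \tag{4.2}
$$

$$
u_n=\frac{\bar\mu/\sigma^2}{\Delta_n}\times
\frac{\mu_n^a-R\,\Delta_n\big(\mu_n^b-(\mu_n^a)^2\big)}
{\mu_n^b+(\bar\mu/\sigma)^2\big(\mu_n^b-(\mu_n^a)^2\big)}, \tag{4.3}
$$

$$
a_n=\mu_n^a\,(R+\bar\mu u_n),\qquad
b_n=\mu_n^b\,\big(\sigma^2u_n^2+(R+\bar\mu u_n)^2\big). \tag{4.4}
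$$

*The denominators in (4.3) are positive. The numbers $a_n(y)$ and $b_n(y)$ are the first two moments of the terminal value of one dollar invested according to $\pi^*$ from time $n$ and state $y$.*

The proof also gives the equilibrium value and the cost of a single deviation.

**Corollary 4.2.** *After any history $h$ with $x_n\ne0$, and with all coefficients evaluated at $y_n$,*

$$
J_n(h;\pi^*)=a_n-1-\frac{\Delta_n}2\,(b_n-a_n^2).
$$

*Investing the fraction $v$ at time $n$, and following $\pi^*$ afterward, lowers this value by*

$$
\frac{\Delta_n}{2}\Big(\sigma^2\mu_n^b+\bar\mu^2\big(\mu_n^b-(\mu_n^a)^2\big)\Big)(v-u_n)^2 .
$$

**Remark 4.3.** The proof uses only two facts about the client: $(Y_n)$ is a finite-state Markov chain independent of the returns, and $\Delta_n$ is a positive function of its state. In particular, the cases of constant interaction ($\phi\equiv1$) and no interaction ($\phi\equiv\infty$) need no separate treatment.

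The last result explains the role of the zero-wealth convention. It is not used in the proof of Proposition 4.1.

**Proposition 4.4.** *Suppose that control laws are not required to satisfy (3.4).*

*(a) The control law $\pi^*$ is still an equilibrium.*

*(b) If the law of $Z_1$ has no atoms, every equilibrium agrees with $\pi^*$ at all histories with nonzero current wealth.*

*(c) There is an instance with $T=2$ and two-point returns in which an equilibrium differs from $\pi^*$ at time $0$, for every nonzero initial wealth.*

## 5 Conclusions and Further Extensions

The robo-advisor's equilibrium is obtained by maximizing one quadratic for each date and client state. Future reports affect that quadratic only through the first two moments of the growth of one dollar, which explains why two coefficients suffice in the recursion.

Independence between the client's reports and the market is essential to our computation. If risk aversion responds to returns, as in Capponi et al. [2022], the two factors of terminal wealth are in general dependent and a hedging demand appears. That model is not covered by the results above.

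## A Technical Lemma

The lemma confirms that (3.3) is the mean-variance criterion conditional on $\mathcal F_n$.

**Lemma A.1.** *The process $(Y_n)$ is a Markov chain with transitions $P_n$. Under any control law, the conditional law of $\big((Y_k)_{k\ge n},(Z_k)_{k>n}\big)$ given $\mathcal F_n$ is $\mathbb P_{n,Y_n}$.*

**Proof.** Let $A=\{Y_0=y_0,\dots,Y_n=y_n\}$ have positive probability, with $y_n=(\gamma,\tau)$. The report at time $\tau$ fixes the date of the next report, so $A=\{Y_0=y_0,\dots,Y_\tau=y_\tau\}$. Hence $A\in\sigma(\bar Z_1,\dots,\bar Z_\tau)$. On $A$, the state $Y_{n+1}$ equals the right-hand side of (3.1), which involves only later shocks. Its conditional law given $A$ is therefore $P_n(y_n,\cdot)$.

The returns are i.i.d. and independent of the chain, so the second assertion holds with $\mathcal H_n:=\sigma(Y_0,\dots,Y_n,Z_1,\dots,Z_n)$ in place of $\mathcal F_n$. It passes to $\mathcal F_n$ because $\sigma(Y_n)\subset\mathcal F_n\subset\mathcal H_n$. ∎

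## B Proofs of Results in Section 4

**Proof of Proposition 4.1.** We show by backward induction on $m$ that (4.2)–(4.4) are well defined down to time $m$, and that:

(i) a control law satisfies the equilibrium condition at times $m,\dots,T-1$ if and only if it is given by (4.1) at those times;

(ii) for each $y\in\mathcal Y_m$, the product $G_m:=\prod_{k=m}^{T-1}\big(R+u_k(Y_k)Z_{k+1}\big)$ satisfies $\mathbb E_{m,y}[G_m]=a_m(y)$ and $\mathbb E_{m,y}[G_m^2]=b_m(y)\in(0,\infty)$.

For $m=T$, statement (i) is empty and $G_T=1$.

Assume both statements for $m=n+1$, fix $y\in\mathcal Y_n$, and work under $\mathbb P_{n,y}$. Write $\alpha=\mu_n^a(y)$, $\beta=\mu_n^b(y)$ and $\Delta=\Delta_n(y)$. Conditioning on $Y_{n+1}$, which takes finitely many values, and using (ii), we get

$$
\mathbb E[G_{n+1}]=\alpha,\qquad \mathbb E[G_{n+1}^2]=\beta\in(0,\infty).
$$

In particular, $\beta\ge\alpha^2$. The variable $G_{n+1}$ is a function of the client's states and of $Z_{n+2},\dots,Z_T$, so it is independent of $Z_{n+1}$. Hence, for every $v\in\mathbb R$, the product $W_v:=(R+vZ_{n+1})G_{n+1}$ satisfies

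$$
\mathbb E[W_v]=\alpha(R+\bar\mu v),\qquad
\mathbb E[W_v^2]=\beta\big(\sigma^2v^2+(R+\bar\mu v)^2\big). \tag{B.1}
$$

Now take any history ending in state $y$ with wealth $x\ne0$. By (i), we need only consider control laws that follow (4.1) after time $n$. Every amount that can be invested at time $n$ equals $vx$ for exactly one $v\in\mathbb R$, and (3.2) then gives $X_T/x=W_v$. By (B.1), the objective (3.3) equals

$$
q(v)=\alpha(R+\bar\mu v)-1-\frac\Delta2\Big[\beta\sigma^2v^2+(\beta-\alpha^2)(R+\bar\mu v)^2\Big]. \tag{B.2}
$$

Its derivative is

$$
q'(v)=\bar\mu\big(\alpha-R\Delta(\beta-\alpha^2)\big)-\Delta Dv,
\qquad D:=\sigma^2\beta+\bar\mu^2(\beta-\alpha^2)>0 .
$$

Thus $q$ has a unique maximizer, the zero of $q'$, and this is the number $u_n(y)$ in (4.3). The equilibrium condition at this history therefore holds exactly when the amount invested is $u_n(y)x$. At zero wealth, (3.4) and (4.1) agree. This proves (i) for $m=n$.

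Finally, $G_n=W_{u_n(y)}$, so (B.1) shows that its moments are those in (4.4). Moreover $b_n(y)>0$, because $\beta>0$ and the numbers $v$ and $R+\bar\mu v$ cannot both vanish. This proves (ii) for $m=n$ and completes the induction. Statement (i) for $m=0$ gives existence and uniqueness. ∎

**Proof of Corollary 4.2.** The first formula follows from (ii) and (3.3). For the second, the quadratic (B.2) has leading coefficient $-\Delta D/2$ and vertex $u_n$, so $q(u_n)-q(v)=\tfrac12\Delta D(v-u_n)^2$. ∎

**Proof of Proposition 4.4.** (a) The equilibrium condition for $\pi^*$ involves only deviations at nonzero wealth, followed by $\pi^*$ itself. Dropping (3.4) does not change it.

(b) If $x\ne0$, then $Rx+pZ_1\ne0$ almost surely, for every $p\in\mathbb R$. Each return is independent of the preceding history. Hence wealth that starts away from zero almost surely stays away from zero, under any control law.

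Suppose that an equilibrium agrees with $\pi^*$ at nonzero wealth after time $n$. Then the identity $X_T/x=W_v$ still holds almost surely for every $v$, and the objective at time $n$ is again (B.2). The equilibrium must therefore agree with $\pi^*$ at nonzero wealth at time $n$. Backward induction gives the claim.

(c) Take $T=2$, $R=1$ and $\Gamma=\{1/3\}$, so that $\Delta_n\equiv1/3$. Let $Z_1=-1$ with probability $1/10$, and $Z_1=1/4$ otherwise. Then $\bar\mu=1/8$ and $\sigma^2=9/64$. Proposition 4.1 and Corollary 4.2 give

$$
u_1=\tfrac83,\qquad a_1=\tfrac43,\qquad b_1=\tfrac{25}9,\qquad u_0=\tfrac{12}{13},\qquad J_0(\,\cdot\,;\pi^*)=\tfrac{35}{156}<0.23 .
$$

At time $1$, invest $\tfrac83x_1$ if $x_1\ne0$, and invest $x_0$ if $x_1=0$. This rule satisfies the equilibrium condition at time $1$. Consider the fraction $v$ chosen at time $0$, with $x_0\neq0$.

- If $v\notin\{1,-4\}$, then $X_1\ne0$, so the objective is at most $35/156$.
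- If $v=-4$, then $\mathbb E[X_2/x_0]=\tfrac1{10}\cdot5\cdot\tfrac43+\tfrac9{10}\cdot\tfrac18<1$, so the objective is negative.
- If $v=1$, then $X_2/x_0$ has mean $\tfrac1{10}\cdot\tfrac18+\tfrac9{10}\cdot\tfrac54\cdot\tfrac43=\tfrac{121}{80}$ and second moment $\tfrac1{10}\cdot\tfrac{10}{64}+\tfrac9{10}\cdot\tfrac{25}{16}\cdot\tfrac{25}9=\tfrac{251}{64}$. The objective is $\tfrac{41}{80}-\tfrac16\big(\tfrac{251}{64}-(\tfrac{121}{80})^2\big)>0.24$.

Thus $v=1$ is the unique best response, and it yields an equilibrium whose initial fraction differs from $u_0$. ∎
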